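# Sparse Probing of Independent Superposed Features Obeys a Sharp Dimension–Reliability Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature stored in superposition is often read from several sparse-autoencoder (SAE) latents, because it has split or because a sparse probe combines them. We determine how much $m$ latents can gain over one.

Suppose that $F$ features in $\mathbb R^d$ fire independently with frequencies at most $1/2$, and have independent amplitudes with non-increasing log-concave densities. Each feature may be decoded by any function of $m$ latents, where each latent depends on one linear measurement. For $m\to\infty$ and $m^2=o(d)$, we find the sharp dimension threshold for error $e^{-mI+o(m)}$, for every frequency profile. The lower bound holds for all dictionaries and encoder weights. An orthogonal sum of small blocks attains it.

For fixed $m$ and $F\ge 2d$, splitting each feature into $m$ ReLU slots is optimal up to constants under power-law frequencies $i^{-\beta}$. The optimal error has order $d^{1-(m+1)\beta}$ if $\beta>1$. It has order $(k/d)^m$ if $\beta<1$ and the expected sparsity $k$ lies between $m$ and $d$. We also determine the asymptotically smallest number of ReLU slots that gives exact support recovery when all events up to a fixed size occur and $F$ is a non-integer power of $d$.

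The constructions are noiseless and use designed dictionaries. The results concern what an encoder can represent, not what training finds.

## 1. Introduction

Interpretability research commonly models a hidden state as a sparse sum of feature directions (Elhage et al., 2022) and trains SAEs to read those features back (Bricken et al., 2023). A concept frequently ends up spread over several latents. Evaluations then ask how well it can be detected from a small set of them (Gurnee et al., 2023; Chanin et al., 2024).

Laptev et al. (2026) explain why one latent may be insufficient. A correct decoder direction need not come with the correct firing pattern, and one ReLU row may be unable to express the required gate. They define the *split rank* of a gate, the number of ReLU slots needed to express it, and suggest that several slots can reduce the gap. They do not determine the size of this reduction.

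We ask what the smallest possible error is when $F$ features share $d$ dimensions and each is read from $m$ latents. For independent features with frequencies $p_i$, the answer is governed by

$$
D(I):=\sum_{i=1}^F r_i(I),\qquad r_i(I):=\max\{r\in[p_i,1]:\ \mathrm{KL}(r\,\|\,p_i)\le Ir\},
\tag{1}
$$

where $\mathrm{KL}$ is the binary relative entropy. The value $D(0)$ is the expected number of active features. For large $I$ we have $D(I)=F$, which leaves no superposition. Between these endpoints, $D(I)$ is the dimension needed for the error to fall by a factor $e^{-I}$ per latent.

Our contributions, under the amplitude assumptions of Section 2, are:

- For independent supports, we prove that $D(I)$ is the sharp threshold when $m\to\infty$ and $m^2=o(d)$. The lower bound assumes nothing about coherence, weight sizes or the probe.
- For fixed $m$ and the power-law regimes of Theorem 4.1, we find the optimal error up to constants and attain it with split ReLU slots.
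- For equal frequencies and $m$ below a constant fraction of the sparsity, we show that sufficiently overcomplete random dictionaries permit only polynomial decay in $m$.
- When every event of at most $L$ features occurs, we find the splitting needed for exact support recovery. For $F=\lfloor d^\omega\rfloor$ with non-integer $\omega>1$, it is asymptotically $(L-1)\lfloor\omega\rfloor+1$ slots per feature.

The difficulty in the lower bound is that one latent can depend on all $F$ features, at arbitrarily different scales. We show that the interference seen by $m$ latents is nevertheless an exact mixture of events that each require at most $m$ features to be active.

Section 2 defines the model. Section 3 states the threshold and its mechanism. Section 4 treats split ReLU slots, and Section 5 treats exact recovery. Related work and all proofs are in the appendix.

## 2. Positive latent-ray model and $m$-slot readouts

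The hidden state is

$$
x=\sum_{i=1}^F\alpha_iw_i\in\mathbb R^d,\qquad \alpha_i=Z_iA_i .
$$

The teacher directions $w_i$ are arbitrary. The support is $S=\{i:Z_i=1\}$. Except in Section 5, the $Z_i$ are independent Bernoulli variables with means $0<p_i\le1/2$. We write $k=\sum_ip_i$.

The amplitudes $A_i$ are independent of each other and of $S$. Each has a non-increasing log-concave density on $[0,\infty)$, scaled to variance one. Examples are the uniform, exponential and half-normal laws. Up to scale, this includes the generator in the experiments of Laptev et al.

**Definition 2.1 ($m$-slot readout).** An *$m$-slot readout* assigns to each feature $j$ a matrix $E_j\in\mathbb R^{m\times d}$ and estimates $\hat Z_j,\hat\alpha_j$ that are measurable functions of $E_jx$. Its errors are

$$
\mathcal E_{\rm supp}=\frac1k\sum_j\mathbb P(\hat Z_j\ne Z_j),\qquad
\mathcal E_{\rm amp}=\frac1k\sum_j\mathbb E(\hat\alpha_j-\alpha_j)^2 .
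$$

A statement about $\mathcal E$ applies to both errors. We write $\mathcal E_m^\star$ for the infimum over all dictionaries in $\mathbb R^d$ and all $m$-slot readouts.

The definition covers any probe applied to $m$ latents of the form $\sigma(\langle e,x\rangle+b)$, with any activation $\sigma$ and any total SAE width. The latents may depend on $j$ but not on the sample. TopK gating uses the other preactivations and is not covered.

A *split readout* is the special case

$$
z_{j,r}=(\langle e_{j,r},x\rangle+b_{j,r})_+,\qquad
\hat\alpha_j=\max_{r\le m}z_{j,r},\qquad \hat Z_j=\mathbf 1\{\hat\alpha_j>0\}.
$$

It reports a feature whenever one of that feature's slots fires.

## 3. How much dimension does a reliable readout need?

**Theorem 3.1 (Dimension–reliability law).** *Let $I>0$, $0<\gamma<1$ and $m\ge1$.*

*(a) If $d\le(1-\gamma)D(I)$, then every dictionary and every $m$-slot readout satisfy*

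$$
\mathcal E\ \ge\ 10^{-5}\,m^{-2}\,\gamma^{1+2\sqrt m}\,e^{-(m+1)I-\sqrt m}.
$$

*(b) If $d\ge(1+\gamma)D(I)+3m^2/\gamma$, then some dictionary and some $m$-slot readout, built on ReLU latents, satisfy*

$$
\mathcal E\ \le\ 4e^{6/\gamma}\,e^{-(m-1)I}.
$$

For fixed $I$ and $\gamma$, both bounds are $e^{-mI+O(\sqrt m)}$.

The construction in (b) spends about $r_i(I)$ dimensions on feature $i$. Features with $p_i\ge e^{-I}$ receive an axis of their own. Rarer features share mutually orthogonal blocks of dimension $m$, and a nonlinear probe decodes each block.

**Corollary 3.2 (Equal frequencies).** *Let all $p_i=p$, and fix $R\in(p,1)$. If $d/F\to R$, $m\to\infty$ and $m^2/d\to0$, then*

$$
-\frac1m\log\mathcal E_m^\star\ \longrightarrow\ \frac{\mathrm{KL}(R\,\|\,p)}{R}.
$$

As $R\to0$ at fixed load $\rho=p/R$, this exponent tends to $\rho-1-\log\rho$.

### 3.1. The mechanism: a decomposition over support events

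Fix $j$, and put $u=E_jw_j$ and $v_i=E_jw_i$. For a set $T\subseteq[F]\setminus\{j\}$ of other active features, let $\Sigma_T=\sum_{i\in T}v_iv_i^\top$. Define the *masking coefficient*

$$
M_j(T):=\lim_{\epsilon\downarrow0}\frac1{1+u^\top(\epsilon\,\mathrm{Id}+\Sigma_T)^{-1}u}\in[0,1].
$$

It is the error of the best affine estimate of $A_j$ from $E_jx$ when the support $T\cup\{j\}$ is known. Three facts about it give the lower bound.

**Lemma 3.3 (Masking forces errors).** *Conditionally on $S\setminus\{j\}=T$,*

$$
\mathbb P(\hat Z_j\ne Z_j)\ge\frac{p_j\sqrt{M_j(T)}}{384\,m},\qquad
\mathbb E(\hat\alpha_j-\alpha_j)^2\ge\frac{p_jM_j(T)}{10^4\,m^2}.
$$

**Lemma 3.4 (Capacity).** *For every set $S\subseteq[F]$,*

$$
\sum_{j\in S}\big(1-M_j(S\setminus\{j\})\big)\le d.
$$

**Lemma 3.5 (Event decomposition).** *There are weights $0\le\nu^0(B,C)\le\nu(B,C)$, indexed by disjoint sets $B,C\subseteq[F]\setminus\{j\}$ with $|B|\le m$, such that for every $T$,*

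$$
\sum_{B\subseteq T,\ C\cap T=\varnothing}\nu(B,C)=1,\qquad
\sum_{B\subseteq T,\ C\cap T=\varnothing}\nu^0(B,C)=M_j(T).
$$

Lemma 3.5 is the main step. Each pair $(B,C)$ describes an event on which the features in $B$ are active and those in $C$ are silent.

If we raise the frequencies until their sum exceeds $d$, Lemma 3.4 forces substantial masking. Lemma 3.5 limits how much of it can disappear when the frequencies return to their true values. The simplest form of this argument gives the following bound.

**Proposition 3.6 (Fixed-$m$ bound).** *For every $\lambda\ge1$, every dictionary and every $m$-slot readout,*

$$
\mathcal E\ \ge\ \frac{10^{-4}}{m^2k}\,\lambda^{-(m+1)}\Big(\sum_i\min(1,\lambda p_i)-d\Big).
$$

In superposition, additional latents reduce the error at most exponentially. The frequencies and the hidden dimension determine the best rate.

## 4. Can split ReLU slots reach the limit?

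Theorem 3.1(b) uses a general probe. For fixed $m$, ordinary splitting already has the optimal order in the following regimes.

**Theorem 4.1 (Optimal scaling under power laws).** *Fix $m\ge1$. Let $p_i=c_0i^{-\beta}$ with $0<c_0\le1/2$, and let $F\ge2d$.*

*(a) If $0\le\beta<1$ and $m\le k\le d$, then $\mathcal E_m^\star=\Theta\big((k/d)^m\big)$. The constants depend only on $m$ and $\beta$.*

*(b) If $\beta>1$, then $\mathcal E_m^\star=\Theta\big(d^{\,1-(m+1)\beta}\big)$. The constants depend only on $m$, $\beta$ and $c_0$.*

*In both cases a split readout with zero biases and no false positives attains the upper bound.*

For comparison, storing only the $d$ most frequent features in case (b) gives error of order $d^{1-\beta}$. Superposition with one slot per feature improves this to $d^{1-2\beta}$. Each further slot gains another factor $d^{-\beta}$.

These gains depend on the teacher geometry.

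**Proposition 4.2 (Random dictionaries).** *There are absolute constants $c,C>0$ with the following property. Let $d\ge3$ and $F\ge Cd$, and draw the $w_i$ independently and uniformly from the unit sphere. With probability at least $1-e^{-cF}$, for all equal frequencies with $Cm\le k\le d$, every $m$-slot readout has*

$$
\mathcal E_{\rm supp}\ge\frac cm\sqrt{\frac kd},\qquad
\mathcal E_{\rm amp}\ge\frac c{m^2}\,\frac kd .
$$

Splitting is effective when the slots of one feature fail on different, rare events. In a random dictionary, every slot meets interference on a typical event.

## 5. When is support recovery exact?

In this section, fix $L\ge2$. Assume that $|S|\le L$ almost surely and that every set of size at most $L$ has positive probability. The amplitude assumptions are unchanged.

The split rank of Laptev et al., applied to the target $\alpha_j$, is the least number of affine-ReLU slots whose sum equals $\alpha_j$ almost surely. Define the *support split rank* of $j$ as the least number whose sum is positive exactly when $Z_j=1$, almost surely.

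**Theorem 5.1 (Exact recovery).** *Let $t\ge1$ be an integer.*

*(a) In any dictionary, at most $d$ features have finite split rank.*

*(b) In any dictionary, at most $\binom{d+t-1}{t}$ features have support split rank at most $(L-1)t$.*

*(c) Let $m=(L-1)(t-1)+1$. If $d\ge6m^2$ and $F\le(d/6m)^t$, then some dictionary has an $m$-slot split readout that recovers all supports and amplitudes exactly.*

*Consequently, fix a non-integer $\omega>1$ and let $F=\lfloor d^\omega\rfloor\to\infty$. The minimum over dictionaries of the total support split rank is*

$$
\big((L-1)\lfloor\omega\rfloor+1-o(1)\big)F .
$$

In this regime, sums of slots cannot recover more than $d$ amplitudes exactly. Unions of their firing sets can recover polynomially many supports, and each further power of $d$ costs $L-1$ slots per feature.

## 6. Conclusion

For independent features, the function $D(I)$ gives the sharp trade-off between hidden dimension and the reliability of an $m$-latent readout. For fixed $m$, split ReLU slots attain the optimal order in the power-law regimes of Theorem 4.1. Exact support recovery requires splitting once there is superposition and all pairs of features can co-occur.

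The results have four limitations.

- The constructions choose the dictionary, assume no noise, and can be ill-conditioned.
- The support lower bounds use amplitudes near zero. They do not cover amplitude laws with a positive floor.
- We do not show that a reconstruction objective selects these readouts.
- We do not determine the best error of split readouts alone as $m\to\infty$.

## A. Appendix roadmap

Appendix B discusses earlier work. Appendix C proves the general lower bounds. Appendix D gives the constructions and completes Theorems 3.1 and 4.1. Appendix E treats random dictionaries, and Appendix F treats exact recovery.

## B. Related work

**One readout per feature.** Garg et al. (2026) show that worst-case linear access to $k$-sparse features requires dimension quadratic in $k$, up to logarithms. Ivanitskiy et al. (2026) prove support recovery by a thresholded readout, and Vompa (2026) gives high-probability guarantees for linear access. O'Neill et al. (2025) establish an amortization gap for one-layer encoders. Our bounds allow any number of latents per feature and any function of them.

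**Splitting and scaling.** Laptev et al. (2026), Dorrell (2026), and Dalili and Mahdavi (2026) study why sparse objectives favor splitting. We study what splitting can represent. Theorem 5.1(a) is an untied, multi-slot version of the active-block rigidity result of Laptev et al. Liu et al. (2025) study loss scaling in toy models with one ReLU output per feature. Theorem 4.1 gives optimal exponents over all dictionaries and untied readouts.

**Information theory.** The endpoint $D(0)=k$ agrees with the analog compression limit of Wu and Verdú (2010), whose decoder sees the whole vector. Buhrman et al. (2002) and Makhdoumi et al. (2015) study decoding from a few stored bits.

Changing measure to an overloaded model is the sphere-packing method (Shannon et al., 1967). Sahai and Grover (2008) adapt it to decoders that see a bounded number of channel outputs. Here only the rank of the observation is bounded, and Lemma 3.5 takes the place of locality.

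**Other borrowed ideas.** Lemma 3.4 is a form of the capacity constraint of Scherlis et al. (2022). The sets $B$ and $C$ are analogous to bases and violators in random convex programs (Clarkson and Shor, 1989; Campi and Garatti, 2008). Lemma C.1 is a standard type of log-concavity estimate, proved here for completeness.

Orthogonal sums of small blocks appear empirically in Elhage et al. (2022). Our split construction adapts hashing (Bloom, 1970; Cormode and Muthukrishnan, 2005) and polynomial superimposed codes (Kautz and Singleton, 1964). The grouping step in Theorem 5.1(b) follows the argument for cover-free families (Erdős et al., 1985).

## C. Lower-bound proofs

We use two standard facts (Lovász and Vempala, 2007). Linear images of log-concave laws are log-concave. A log-concave density on $\mathbb R$ with variance one is bounded by $1$.

An amplitude with a non-increasing density can be written in law as $A=UV$, where $U$ is uniform on $[0,1]$ and independent of $V$. Hence $(\mathbb EA)^2\le\frac34\mathbb EA^2$, and variance one gives $\mathbb EA^2\le4$. It follows that $\mathbb P(A\le4)\ge3/4$. Since the distribution function is concave,

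$$
\mathbb P(A\le\theta)\ge\theta/8\qquad(0\le\theta\le4).
\tag{2}
$$

**Lemma C.1 (Small shifts).** *If $\xi\in\mathbb R^n$ is log-concave with identity covariance, then $\mathrm{TV}(\xi,\xi+h)\le12n\|h\|$.*

*Proof.* Let $f$ be the upper semicontinuous density of $\xi$, with maximum $f_*$ at $y_0$. Log-concavity gives $\sqrt{f_*f(y)}\le f((y+y_0)/2)$. Integration gives $\mathbb E\sqrt{f_*/f(\xi)}\le2^n$.

By Markov's inequality, the compact convex set $K=\{f\ge64^{-n}f_*\}$ has probability at least $3/4$. Every one-dimensional marginal has density at most $1$, so $K$ has width at least $3/4$ in every direction. Thus $K-K$ contains the ball of radius $3/4$.

We may assume $0<\lambda:=2\|h\|<1$. Choose $y_1,y_2\in K$ with $y_1-y_2=h/\lambda$. For $l=1,2$ and all $y$,

$$
f((1-\lambda)y+\lambda y_l)\ge f(y)^{1-\lambda}(64^{-n}f_*)^\lambda\ge64^{-n\lambda}f(y).
$$

The two arguments on the left differ by $h$. Therefore

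$$
\int\min\{f(z),f(z+h)\}\,dz\ge(1-\lambda)^n64^{-n\lambda}\ge1-6n\lambda .\qquad\square
$$

### C.1. Proof of Lemma 3.3

Write $M=M_j(T)$, and assume $M>0$. Given $T$, the observation is $\alpha_ju+\xi$, where $\xi=\sum_{i\in T}A_iv_i$ is log-concave with covariance $\Sigma_T$.

Since $M>0$, the vector $u$ lies in the range of $\Sigma_T$. This range has dimension at most $m$. After whitening on it, $u$ has norm at most $M^{-1/2}$.

Let $P_a$ be the law of $au+\xi$, and set $\theta=\sqrt M/(24m)$. Lemma C.1 gives

$$
\mathrm{TV}(P_a,P_{a'})\le\tfrac12\qquad\text{whenever }|a-a'|\le\theta .
$$

Let $\phi$ be the density of $A_j$. Since $1-p_j\ge p_j$, inequality (2) gives

$$
\mathbb P(\hat Z_j\ne Z_j)\ge p_j\int_0^\theta\phi(a)\big[P_a(\hat Z_j=0)+P_0(\hat Z_j=1)\big]da\ge\frac{p_j\theta}{16}.
$$

For the amplitude, put $\ell(a)=\int(\hat\alpha_j-a)^2\,dP_a$. Every real $y$ satisfies $(y-a)^2+(y-a-\theta)^2\ge\theta^2/2$. Integrating against $\min(P_a,P_{a+\theta})$ gives $\ell(a)+\ell(a+\theta)\ge\theta^2/4$. Since $\phi$ is non-increasing and $\mathbb P(A_j\ge\theta)\ge1/2$,

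$$
\mathbb E(\hat\alpha_j-\alpha_j)^2\ge\frac{p_j}2\int_0^\infty\phi(a+\theta)\big[\ell(a)+\ell(a+\theta)\big]da\ge\frac{p_j\the^{}ta^2}{16}.
$$

Substituting $\theta=\sqrt M/(24m)$ into the two bounds $p_j\theta/16$ and $p_j\theta^2/16$ proves the lemma. $\square$

### C.2. Proof of Lemma 3.4

Let $W_S$ have columns $w_i$ for $i\in S$. Let $\Pi$ be the orthogonal projection of $\mathbb R^S$ onto the row space of $W_S$.

For $j\in S$, set $V=E_jW_S$. The Sherman–Morrison formula gives

$$
1-M_j(S\setminus\{j\})=\lim_{\epsilon\downarrow0}\big[V^\top(\epsilon\,\mathrm{Id}+VV^\top)^{-1}V\big]_{jj}.
$$

The limiting matrix projects onto the row space of $V$, which lies inside that of $W_S$. The right side is therefore at most $\Pi_{jj}$. Summing over $j$ gives $\operatorname{tr}\Pi\le d$. $\square$

### C.3. Proof of Lemma 3.5

Put $J=[F]\setminus\{j\}$, fix $\epsilon>0$, and let $G_T=\epsilon\,\mathrm{Id}+\Sigma_T$. We expand $\det G_T$ over active features and its reciprocal over silent features.

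By Cauchy–Binet,

$$
\det G_T=\sum_{B\subseteq T,\ |B|\le m}c_B,\qquad
c_B=\epsilon^{m-|B|}\det\big(\langle v_i,v_l\rangle\big)_{i,l\in B}\ge0 .
\tag{3}
$$

For $\zeta\in\mathbb C^m$, let $y_i(\zeta)=\exp(-|v_i^\top\zeta|^2)\in(0,1]$. The complex Gaussian integral gives

$$
\frac1{\det G_T}=\pi^{-m}\int_{\mathbb C^m}e^{-\epsilon\|\zeta\|^2}\prod_{i\in T}y_i(\zeta)\,d\zeta .
$$

Multiply the integrand by $1=\prod_{i\in J\setminus T}\big((1-y_i)+y_i\big)$ and expand. This gives

$$
\frac1{\det G_T}=\sum_{C\subseteq J\setminus T}g_C,\qquad
g_C=\pi^{-m}\int e^{-\epsilon\|\zeta\|^2}\prod_{i\in C}(1-y_i)\prod_{i\in J\setminus C}y_i\;d\zeta .
\tag{4}
$$

The numbers $g_C$ are nonnegative and do not depend on $T$.

Insert the further factor $\exp(-|u^\top\zeta|^2)\le1$ into the same integrals. We obtain

$$
\frac1{\det(G_T+uu^\top)}=\sum_{C\subseteq J\setminus T}g^0_C,\qquad 0\le g_C^0\le g_C .
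\tag{5}
$$

For disjoint $B,C$, set $\nu(B,C)=c_Bg_C$ and $\nu^0(B,C)=c_Bg_C^0$. The product of (3) and (4) is the first identity of the lemma. The product of (3) and (5) equals

$$
\frac{\det G_T}{\det(G_T+uu^\top)}=\frac1{1+u^\top G_T^{-1}u}.
$$

Taking $T=B$ in the first identity shows that $\nu(B,C)\le1$. There are finitely many weights, so they converge along some sequence $\epsilon\downarrow0$. The limits satisfy both identities. $\square$

### C.4. Proof of Proposition 3.6

For $q\in[0,1]^F$, let $\bar M_j(q)$ be the mean of $M_j(T)$ when features fire independently with frequencies $q$. Write

$$
q^{B,C}=\prod_{i\in B}q_i\prod_{i\in C}(1-q_i).
$$

Averaging Lemmas 3.5, 3.4 and 3.3 gives, respectively,

$$
\sum_{B,C}\nu(B,C)\,q^{B,C}=1,\qquad \sum_{B,C}\nu^0(B,C)\,q^{B,C}=\bar M_j(q),
\tag{6}
$$

$$
\sum_jq_j\bar M_j(q)\ge\sum_jq_j-d,
\tag{7}
$$

$$
k\,\mathcal E\ge10^{-4}m^{-2}\sum_jp_j\bar M_j(p).
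\tag{8}
$$

Take $q_i=\min(1,\lambda p_i)$. Then $p_i\ge q_i/\lambda$ and $1-p_i\ge1-q_i$. Since $|B|\le m$, we have $p^{B,C}\ge\lambda^{-m}q^{B,C}$. By (6),

$$
p_j\bar M_j(p)\ge\lambda^{-(m+1)}q_j\bar M_j(q).
$$

Sum over $j$ and apply (7) and (8). $\square$

### C.5. Proof of Theorem 3.1(a)

For $p<r<1$, set $\kappa=\log\frac{1-p}{1-r}$ and $\delta=\frac{1-r}r\kappa$. Then

$$
\frac{\mathrm{KL}(r\|p)}r=\log\frac rp-\delta,\qquad 0\le\delta\le1,\qquad (1-r)\kappa^2\le r^2 .
\tag{9}
$$

Both upper bounds follow from $\kappa\le\log\frac1{1-r}\le r/\sqrt{1-r}$.

The derivative of $\mathrm{KL}(r\|p)/r$ is $\kappa/r^2>0$. This function therefore increases from $0$ to $\log(1/p)$ on $[p,1]$.

Take $q_i=r_i(I)$. Either $q_i<1$ and $\mathrm{KL}(q_i\|p_i)=Iq_i$, or $q_i=1$ and $\log(1/p_i)\le I$. In both cases,

$$
p_i\ge e^{-I-1}q_i .
\tag{10}
$$

Let $s=1/(2\sqrt m)$, and define

$$
a_i=q_i\Big(\frac{q_i}{p_i}\Big)^se^{-s(I+2s)},\qquad
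b_i=(1-q_i)\Big(\frac{1-q_i}{1-p_i}\Big)^s .
$$

We claim that $a_i+b_i\le1$. This is immediate if $q_i=1$. Otherwise, drop the index and use (9) with $r=q$. Since $|\delta-2s|\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$,

$$
a=qe^{s(\delta-2s)}\le q+sq\delta-s^2q .
$$

Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,

$$
b=(1-q)e^{-s\kappa}\le1-q-sq\delta+\tfrac12s^2q^2 .
$$

Adding these bounds proves the claim.

Now use $b_i\le1-a_i$, the bound $|B|\le m$, and the first identity in (6) at frequencies $a$:

$$
\sum_{B,C}\nu\,\frac{(q^{B,C})^{1+s}}{(p^{B,C})^s}
\le e^{sm(I+2s)}\sum_{B,C}\nu\,a^{B,C}=e^{sm(I+2s)} .
$$

Hölder's inequality and $\nu^0\le\nu$ give

$$
\bar M_j(q)^{1+s}\le\bar M_j(p)^s\,e^{sm(I+2s)} .
$$

Equivalently,

$$
\bar M_j(p)\ge e^{-mI-\sqrt m}\,\bar M_j(q)^{1+2\sqrt m}.
$$

By (7), the average of $\bar M_j(q)$ with weights $q_j/D(I)$ is at least $1-d/D(I)\ge\gamma$. Jensen's inequality and (10) give

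$$
\sum_jp_j\bar M_j(p)\ge e^{-1}D(I)\,\gamma^{1+2\sqrt m}\,e^{-(m+1)I-\sqrt m}.
$$

Finally, apply (8) and $D(I)\ge k$. $\square$

## D. Constructions

### D.1. Proof of Theorem 3.1(b)

For $m=1$, the zero estimates already have $\mathcal E\le4$. Assume $m\ge2$.

**One block.** Give each feature $i$ in a block the direction $(1,i,\dots,i^{m-1})$ in that block's own copy of $\mathbb R^m$. Any $m$ of these vectors are linearly independent. All block coordinates of $x$ are nonnegative, so $m$ ReLU latents reproduce them.

The probe looks for the smallest set of at most $m-1$ block features whose span contains the observed block vector. If such a set exists, it returns that set and its coefficients. Otherwise it returns zero.

Condition on the set $S'$ of active block features. Their amplitudes have a joint density. Thus, almost surely, the block vector lies in the span of a set $U$ with $|U|\le m-1$ only if that span contains every $w_i$ with $i\in S'$. By linear independence, this is equivalent to $S'\subseteq U$.

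The probe is therefore exact when $|S'|\le m-1$, and returns zero otherwise. It errs on $j$ only if $j$ and at least $m-1$ other features in its block are active.

**Allocation.** Write $r_i=r_i(I)$. Give a separate axis to every feature with $r_i\ge1/(1+\gamma)$. These features are read exactly.

For each remaining feature, let

$$
\kappa_i=\log\frac{1-p_i}{1-r_i},\qquad \tau_i=\frac{\kappa_i}{r_i}.
$$

By (9), $0\le\tau_i\le1/(1-r_i)\le2/\gamma$. Group these features by $\lfloor m\tau_i\rfloor$. There are at most $3m/\gamma$ groups.

Within a group, add features to a block until their $r_i$ sum to at least $m$, and then start a new block. Every block has total below $m+1$. At most one block per group has total below $m$. The dimension used is therefore at most $(1+\gamma)D(I)+3m^2/\gamma$.

**Failure probability.** In a given block, all $\tau_i$ lie in an interval $[\tau,\tau+1/m]$ with $0\le\tau\le2/\gamma$. By (9),

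$$
e^{I+\tau_i}=\frac{r_i(1-p_i)}{p_i(1-r_i)},\qquad\text{so}\qquad
\mathbb Ee^{(I+\tau)Z_i}\le\mathbb Ee^{(I+\tau_i)Z_i}=e^{r_i\tau_i}.
$$

By Markov's inequality, at least $m-1$ other block features are active with probability at most

$$
\exp\!\big(-(m-1)(I+\tau)+(m+1)(\tau+1/m)\big)\le e^{6/\gamma}e^{-(m-1)I}.
$$

This event is independent of $(Z_j,A_j)$. Since $\mathbb EA_j^2\le4$, both error bounds follow. $\square$

### D.2. Proof of Corollary 3.2

Let $I_*=\mathrm{KL}(R\|p)/R$. By the strict monotonicity shown in Appendix C.5, $D(I)/F<R$ for $0<I<I_*$, and $D(I)/F>R$ for $I>I_*$.

Apply Theorem 3.1(b) in the first case and Theorem 3.1(a) in the second, with a sufficiently small fixed $\gamma$. Then let $I\to I_*$. $\square$

### D.3. Hashed slots

Take $m$ *layers*, each consisting of $b$ orthogonal copies of $\mathbb R^3$ called *buckets*. This uses $3mb$ dimensions.

Given maps $h_r:[F]\to[b]$ for $r\le m$, let $w_i$ equal $(1,i,i^2)$ in bucket $h_r(i)$ of each layer $r$, and zero elsewhere. Let $e_{j,r}$ equal $(1-2j^2,\,4j,\,-2)$ in bucket $h_r(j)$ of layer $r$, and zero elsewhere. Then

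$$
\langle e_{j,r},w_i\rangle=\big(1-2(i-j)^2\big)\,\mathbf 1\{h_r(i)=h_r(j)\}.
$$

This is $1$ for $i=j$ and nonpositive for $i\ne j$.

Say that $j$ *collides* in layer $r$ if another active feature shares its bucket. The slot $z_{j,r}=\langle e_{j,r},x\rangle_+$ lies in $[0,\alpha_j]$, and equals $\alpha_j$ if there is no collision.

The resulting split readout has no false positives. It can err on $j$ only when $j$ is active and collides in every layer. Hence

$$
\mathcal E\le\frac4k\sum_jp_j\,\mathbb P(j\text{ collides in every layer}).
\tag{11}
$$

### D.4. Proof of Theorem 4.1

**Lower bound in (a).** Since $k\le c_0F^{1-\beta}/(1-\beta)$, every $p_i$ is at least $(1-\beta)k/F$. Take $\lambda=2d/((1-\beta)k)$. Then $\min(1,\lambda p_i)\ge2d/F$. Proposition 3.6 gives

$$
\mathcal E\ge10^{-4}m^{-2}\Big(\frac{1-\beta}2\Big)^{m+1}\Big(\frac kd\Big)^m .
$$

**Upper bound in (a).** If $d<3m$, then $k/d>1/3$ and the zero estimates suffice. Otherwise take $b=\lfloor d/3m\rfloor\ge d/6m$, and choose all $h_r(i)$ independently and uniformly.

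Let $N=|S\setminus\{j\}|$. Given $S$, feature $j$ collides in every layer with probability at most $(N/b)^m$. Independence of the supports gives $\mathbb EN^l\le k\,\mathbb E(N+1)^{l-1}$. Induction and Minkowski's inequality then give

$$
\mathbb EN^m\le(k+m)^m\le(2k)^m.
$$

By (11), some choice of the maps has $\mathcal E\le4(12mk/d)^m$.

**Lower bound in (b).** Take $\lambda=1/p_{2d}$. The first $2d$ terms of the sum in Proposition 3.6 equal one. Therefore

$$
\mathcal E\ge10^{-4}m^{-2}k^{-1}d\,p_{2d}^{\,m+1}.
$$

This has the claimed order, because $c_0\le k\le c_0\sum_{i\ge1}i^{-\beta}$.

**Upper bound in (b).** It suffices to consider large $d$. Fix an integer $n_*\ge1$ with $n_*(\beta-1)\ge(m+1)\beta-1$. By Bertrand's postulate, there is a prime $b\ge m$ with $b=\Theta(d)$ and $b+3mbn_*+2\le d$.

Allocate the features as follows.

- Each feature $i<b$ gets its own axis and is read exactly.
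- Features $i\ge b^{n_*+1}$ share a separate plane and are never reported. Their total frequency is $O(b^{1-(m+1)\beta})$.
- For each $1\le n\le n_*$, the features with $b^n\le i<b^{n+1}$ form *level $n$*. Each level gets its own copy of the construction in Appendix D.3.

For a feature $i$ of level $n$, let $P_i\in\mathbb F_b[X]$ have the base-$b$ digits of $i$ as its coefficients. Its degree is $n$. Set $h_r(i)=P_i(r)$ for $r=1,\dots,m$.

Fix $j$ in level $n$ and a set $G$ of $g\ge1$ layers. We bound the total frequency of the other features that share $j$'s bucket in every layer of $G$.

If $g>n$, there are no such features. If $g\le n$, there are at most $b^{n-g}$ for each leading digit $a\ge1$, and each has frequency at most $(ab^n)^{-\beta}$. With $C_\beta=\sum_{a\ge1}a^{-\beta}$, their total frequency is at most

$$
C_\beta\,b^{\,n-g-n\beta}=C_\beta\,b^{(n-g)(1-\beta)}\,b^{-g\beta}\le C_\beta\,b^{-g\beta}.
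$$

Suppose $j$ collides in every layer. Choose one colliding feature per layer, and group layers that have the same choice. This partitions the layers into classes, with distinct active features assigned to the classes.

There are at most $m^m$ partitions. A union bound and independence therefore give probability at most $m^mC_\beta^m\,b^{-m\beta}$. Multiplying by $\sum_{j\ge b}p_j=O(b^{1-\beta})$, as in (11), proves the claim. $\square$

## E. Proof of Proposition 4.2

We use the standard VC bound (Vershynin, 2018, Section 8.3). For a class $\mathcal H$ of VC dimension $v\ge1$, any $n$ points $y_i$, and independent uniform signs $\varepsilon_i$,

$$
\mathbb E\sup_{H\in\mathcal H}\Big|\sum_i\varepsilon_i\mathbf 1_H(y_i)\Big|\le C_1\sqrt{vn}.
\tag{12}
$$

For a unit vector $e$, let $H_e=\{y:|\langle e,y\rangle|\ge1/(4\sqrt d)\}$. Each $H_e$ is a union of two halfspaces. When $e$ ranges over an $r$-dimensional subspace, these sets have VC dimension $O(r)$.

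A coordinate of a uniform unit vector has density at most $\sqrt{d/2\pi}$, so $\mathbb P(w_i\in H_e)\ge3/4$. Apply symmetrization, (12) and the bounded-differences inequality. For $F\ge Cd$, with probability at least $1-e^{-cF}$, every $H_e$ contains at least $F/2+1$ teacher directions. Fix such a dictionary.

Fix $j$. We may replace the rows of $E_j$ by an orthonormal basis of their span, so that $\|u\|\le1$. If this span is zero, then $M_j=1$. Otherwise, symmetrization and (12), applied conditionally on $S$, give

$$
\mathbb E\sup_e\Big|\sum_{i\ne j}(Z_i-k/F)\,\mathbf 1_{H_e}(w_i)\Big|\le C_2\sqrt{mk}\le k/8 ,
$$

where $e$ ranges over unit vectors in the row space.

Thus, with probability at least $1/2$, every such $H_e$ contains at least $k/4$ active directions other than $w_j$. On this event, $\Sigma_T\succeq\frac k{64d}\mathrm{Id}$, and so $M_j(T)\ge k/(65d)$. Lemma 3.3 gives both bounds. $\square$

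## F. Proof of Theorem 5.1

Each amplitude density is positive near zero. An almost-sure identity therefore cannot fail on a nonempty open set of sufficiently small positive amplitudes, on any support of size at most $L$.

Suppose finitely many slots $(\langle e_r,x\rangle+b_r)_+$ recover the support of $j$. The empty event forces $b_r\le0$. Slots with $b_r<0$ are silent when all amplitudes are small.

For a slot with $b_r=0$, the singleton events force $\langle e_r,w_i\rangle\le0$ for every $i\ne j$. Call such a slot *useful* if $\langle e_r,w_j\rangle>0$. Only useful slots can fire near the origin.

Now take $T\not\ni j$ with $|T|\le L-1$. On the event $S=T\cup\{j\}$, let all amplitudes be small, and let $\alpha_j$ be much smaller than the others. Any slot with a negative value on some $w_i$, $i\in T$, is then silent. Some slot must fire, so

$$
\text{some useful slot has }\langle e_r,w_i\rangle=0\text{ for all }i\in T.
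\tag{13}
$$

**(a)** Suppose the slots sum to $\alpha_j$. Then they also recover its support. The event $\{j\}$ gives $\sum_r\langle e_r,w_j\rangle=1$, where the sum is over useful slots. Near the origin, the event $\{i,j\}$ gives

$$
\sum_{r\text{ useful}}\big(\alpha_j\langle e_r,w_j\rangle+\alpha_i\langle e_r,w_i\rangle\big)_+=\alpha_j .
$$

A negative value of $\langle e_r,w_i\rangle$ would make the left side strictly smaller than $\alpha_j$. Hence every useful slot vanishes on all $w_i$ with $i\ne j$. So $w_j$ lies outside the span of the other directions, which is possible for at most $d$ features.

**(b)** Suppose $j$ has at most $(L-1)t$ slots. By (13) with $T=\varnothing$, at least one is useful. List all the useful slots, with repetition if necessary, in $L-1$ groups of size $t$. To each group associate the degree-$t$ form $\prod_r\langle e_r,\cdot\rangle$. Each form is positive at $w_j$.

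Suppose each form were nonzero at some $w_i$ with $i\ne j$. These indices would give a set $T$ of size at most $L-1$ that contradicts (13). Hence one form $Q_j$ satisfies

$$
Q_j(w_j)>0,\qquad Q_j(w_i)=0\quad(i\ne j).
$$

The forms $Q_j$ obtained for different features are linearly independent. The space of degree-$t$ forms on $\mathbb R^d$ has dimension $\binom{d+t-1}t$, which proves the bound.

**(c)** Choose a prime $b\in[d/6m,\,d/3m]$. Then $b\ge m$ and $F\le b^t$. Label the features by distinct polynomials $P_i$ of degree below $t$ over $\mathbb F_b$. Use Appendix D.3 with $h_r(i)=P_i(r)$.

Two features share a bucket in at most $t-1$ layers. An active feature therefore collides in at most $(L-1)(t-1)=m-1$ layers. One of its slots returns its amplitude exactly, and none exceeds it. The slots of an inactive feature are all zero.

**The final claim.** Part (b) with $t=\lfloor\omega\rfloor$ shows that all but $O(d^{\lfloor\omega\rfloor})=o(F)$ features need at least $(L-1)\lfloor\omega\rfloor+1$ slots. For large $d$, part (c) with $t=\lfloor\omega\rfloor+1$ attains this number for every feature. $\square$
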